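\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RSS}{\mathrm{SS}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Transfer Learning for Linear Regression:\\ the Largest Gain without Negative Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source dataset can improve the prediction of a target response at a new input $x$, and it can also degrade it. We ask how much can be gained at $x$ by a \emph{safe} predictor, one whose quadratic risk there never exceeds that of target least squares, whatever the target coefficients. The noise is Gaussian, the dimension is $D$, and the source and target sample sizes are $N_S$ and $N_T$. Nothing can be gained if the design is fixed or if arbitrary covariate shift is allowed. When the two tasks share an input distribution and $N_T>2D$, we construct a predictor that is safe at every $x$ in finite samples. It does not know this distribution, the noise level or the distance between the tasks. Suppose further that the inputs are sub-Gaussian and satisfy a small-ball condition, that $1\ll D\ll N_T$ and $N_S\gg N_T\log(N_T/D)$, and that the ratio of source to target noise is bounded. If the tasks coincide, the predictor removes asymptotically a fraction
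$\frac1\pi\sqrt{2\gamma\log(1/\gamma)}$
of the excess risk, where $\gamma$ is explicit and of order $D/N_T$. No safe predictor does better, even in the constant, and unbiased predictors gain at most about $\gamma$. The same predictor also has the optimal average gain, with exact constant, under isotropic Gaussian task shifts comparable in size to the least-squares error.
\end{abstract}

\noindent\textbf{Keywords:} Linear regression $\cdot$ Transfer learning $\cdot$ Negative transfer $\cdot$ Shrinkage $\cdot$ Random design

\section{Introduction}

A forecaster has few labelled samples from a target task and many from a related source task, and must predict the target response at a given input $x$. If the tasks are further apart than expected, using the source does harm. This is called negative transfer. Obst et al.~\cite{obst} quantify it through the \emph{gain}, the quadratic prediction error of target least squares at $x$ minus that of the transfer procedure. They show that the sign of the gain of gradient fine-tuning depends on $x$, and they propose a test that chooses between the two models input by input. Their test requires a prior bound on the distance between the tasks. They describe a gain that is positive at all inputs as the ideal, which the unknown parameters put out of reach.

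Guarantees of this kind are available for a loss that is summed over inputs. Chen, Owen and Shi~\cite{chen} prove that, under conditions on the designs and in dimension at least five, a data-driven combination of the two least-squares estimators beats the target one however large the shift. Recent shrinkage methods for transfer include \cite{jing,mukherjee}. An improvement on average, however, can hide a loss at the one input that matters. At a single input and for a fixed design, least squares is admissible, so any gain is paid for by a loss at other parameter values. That trade-off is the subject of Hodges and Lehmann~\cite{hodges}, Efron and Morris~\cite{efron}, Bickel~\cite{bickel}, and Armstrong, Kline and Sun~\cite{aks}. Random designs behave differently. Brown~\cite{brown90} discovered that the least-squares intercept can be improved uniformly when the other regressors are Gaussian with known mean. Spiess~\cite{spiess} obtained an unbiased improvement for a treatment coefficient when the treatment is independent of Gaussian controls. These results need specific information on the input distribution, and they do not determine how large the improvement can be.

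We call a predictor \emph{safe} at $x$ if its gain there is nonnegative for all target coefficients, and we look for the largest gain of a safe predictor. The noise is Gaussian throughout. Our contributions are as follows.
\begin{enumerate}
\item We show that safety under arbitrary covariate shift forces a zero gain, as it does for a fixed design.
\item When source and target inputs have the same distribution and $N_T>2D$, we give an explicit predictor that is safe at every input in finite samples. The distribution is arbitrary and unknown, and no bound on the task distance is needed.
\item For sub-Gaussian inputs with a small-ball condition and $1\ll D\ll N_T$, we bound the relative gain of every safe predictor. The bound is of order $\sqrt{(D/N_T)\log(N_T/D)}$ when the tasks coincide. It is of order $\sqrt{D/N_T}$ on average over isotropic Gaussian shifts comparable to the least-squares error.
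\item Under the same conditions and with a large enough source, our predictor attains these bounds simultaneously, with their exact constants.
\end{enumerate}

Section~\ref{s:model} defines the model and the gain. Section~\ref{s:pred} constructs the predictor and Section~\ref{s:opt} states its optimality. Section~\ref{s:int} reads the result in terms of sample sizes, and Section~\ref{s:con} concludes. All proofs are in the appendix.

\section{Model and gain}\label{s:model}

For $\nu\in\{S,T\}$ we observe $y_{\nu,i}=x_{\nu,i}^\top\beta_\nu+\varepsilon_{\nu,i}$, $i=1,\dots,N_\nu$. The inputs $x_{\nu,i}\in\R^D$ have distribution $P_\nu$, the noises are $\NN(0,\sigma_\nu^2)$ with $\sigma_\nu>0$, and all these variables are independent. The case $P_S=P_T=\NN(0,I_D)$ is the one simulated in \cite[Section~5]{obst}. Write $X_T$ and $Y_T$ for the target design matrix and response vector, $\Sigma_T=X_T^\top X_T$, and $\hat\beta_T=\Sigma_T^{-1}X_T^\top Y_T$. The symbol $\norm{\cdot}$ denotes the Euclidean norm or the operator norm.

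\subsection{Safe predictors}

The new input $x\ne0$ is deterministic and arbitrary. A predictor $\hat y$ is a measurable function of $x$ and of the two samples, and the baseline is $\hat y_T=x^\top\hat\beta_T$. Subtracting the variance of the new response from the quadratic prediction error leaves the excess risk
\[
\EE(\hat y)=\E\big[(\hat y-x^\top\beta_T)^2\,\one(\Sigma_T\text{ is invertible})\big].
\]
The expectation is over the noises and the training inputs. The indicator discards the samples on which the baseline is undefined. When $\EE(\hat y_T)<\infty$, the gain is $\Delta\RR(x)=\EE(\hat y_T)-\EE(\hat y)$. We say that $\hat y$ is \emph{safe at $x$} if
\[
\EE(\hat y)\le\EE(\hat y_T)\qquad\text{for every }\beta_T\in\R^D,
\]
the other parameters being held fixed.

\subsection{When nothing can be gained}

\begin{proposition}\label{p:none}
Fix $\sigma_T$ and the distribution of the source sample.
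\begin{enumerate}
\item[(i)] If $X_T$ is deterministic and $\Sigma_T$ is invertible, a predictor that is safe at $x$ equals $\hat y_T$ almost surely.
\item[(ii)] If a predictor is safe at $x$ for every finitely supported $P_T$, then on every design with invertible $\Sigma_T$ it equals $\hat y_T$ almost surely.
\end{enumerate}
\end{proposition}

Part (i) is the classical admissibility of a normal mean estimate \cite{blyth}. It covers any rule that selects a model by a test. Part (ii) shows that a random design alone does not remove the obstacle: something must be known about its distribution. The source inputs can supply this knowledge. From now on we assume $P_S=P_T=P$.

\section{A predictor without negative transfer}\label{s:pred}

The predictor applies two corrections to $\hat y_T$. The first removes part of the error caused by the randomness of the design, and it comes with an observable credit whose mean is at most the risk saved. The second spends this credit on shrinkage towards the source. A small shrinkage has a worst-case cost quadratic in its size and a benefit linear in its size, so the second correction yields most of the gain.

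\subsection{Expression of the predictor}

Assume $N_T>2D$, and write $N=N_T$, $m=N-2D$ and $L=\min\{D,\,1+\lfloor N_S/(2N)\rfloor\}$. The construction uses a jointly measurable family of Lipschitz functions $\psi_b:\R\to\R$, indexed by a budget $b\in(0,1/10]$. With $\eta\sim\NN(0,1)$, we require for all $u\in\R$ that
\begin{equation}\label{e:psi}
|\psi_b|\le1,\quad|\psi_b'|\le1,\quad\E\psi_b'(u+\eta)\ge0,\quad
k_b(u):=b+\E\big[2\psi_b'(u+\eta)-\psi_b(u+\eta)^2\big]\ge0 .
\end{equation}
By Stein's identity, the last condition says that $t\mapsto t-\psi_b(t)$ estimates a normal mean of unit variance with risk at most $1+b$.

\paragraph{Step 1: designs that could have been the target design.}
Set aside $L-1$ disjoint batches of $N$ source samples, chosen in advance. Let $\Sigma_2,\dots,\Sigma_L$ be the Gram matrices of their inputs and let $\Sigma_1=\Sigma_T$. Let $\tilde\beta_S$ be the minimum-norm least-squares estimator on the remaining source samples. If some $\Sigma_j$ is singular, make no correction. Otherwise let $M$ be the largest multiple of $\sum_j\Sigma_j$ such that $M\preceq\Sigma_j$ for all $j$, and put
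\begin{gather*}
v_j=M^{1/2}\Sigma_j^{-1}x,\qquad\bar v=\frac1L\sum_jv_j,\qquad V=\frac1L\sum_j(v_j-\bar v)(v_j-\bar v)^\top,\\
n=\bar v/\norm{\bar v},\qquad\Pi=I_D-nn^\top,\qquad K=\Pi V\Pi,\qquad c=\tr K-2\norm K .
\end{gather*}
Here $\bar v\neq0$ because $\sum_j\Sigma_j^{-1}$ is positive definite. If $c\le0$, make no correction.

\paragraph{Step 2: a standardized discrepancy.}
Express the target residuals in an orthonormal basis, depending only on $X_T$, of the orthogonal complement of the columns of $X_T$. Let $\xi$ be the vector of the first $D$ coordinates and $\RSS$ the sum of squares of the other $m$. Define $q$ by $\P(\chi^2_{m+4}>q)=1/(3N^3)$ and put
\[
Z=M^{1/2}(\hat\beta_T-\tilde\beta_S)+\big(I_D-M^{1/2}\Sigma_T^{-1}M^{1/2}\big)^{1/2}\xi,\qquad
\hat\sigma^2=\frac{\RSS}{m+2},\qquad s^2=\frac{\RSS}q .
\]
The term in $\xi$ gives $Z$ the same distribution whichever of the $L$ batches is the target design. The number $s$ is a lower confidence bound for $\sigma_T$.

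\paragraph{Step 3: the two corrections.}
Define the credit and the budget by
\[
\Lambda=\frac{c^2\hat\sigma^4}{Z^\top KZ},\qquad
\hat b=\min\Big\{\frac1{10},\ \Big(1-\frac2N\Big)\frac{\Lambda}{s^2\norm{\bar v}^2}\Big\},
\]
and predict
\begin{equation}\label{e:pred}
\hat y_*=\hat y_T-\frac{c\,\hat\sigma^2}{Z^\top KZ}\,(v_1-\bar v)^\top\Pi Z
-s\norm{\bar v}\,\psi_{\hat b}\Big(\frac{n^\top Z}{s}\Big)\,\one\big(\hat b\ge N^{-2}\big).
\end{equation}

\begin{theorem}\label{t:safe}
Suppose that $P_S=P_T=P$, that $N_T>2D$ and that \eqref{e:psi} holds. For every distribution $P$, every $x\ne0$ and all $\beta_S,\beta_T,\sigma_S,\sigma_T$,
\[
\EE(\hat y_*)\le\EE(\hat y_T).
\]
The inequality is strict if $D\ge4$, $N_S\ge6N_T$, $P$ has an everywhere positive density and $\EE(\hat y_T)<\infty$.
\end{theorem}

The first correction relies on the mechanism of Brown~\cite{brown90}, with a shrinkage factor of the type studied by Berger~\cite{berger}. Exchangeability of the $L$ batches replaces knowledge of the input distribution. The proof uses no property of $\tilde\beta_S$ other than its independence from these batches and from the target noise, so any independently pretrained vector can take its place.

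\subsection{Choice of $\psi_b$}

The limited translation function $\psi_b(t)=\max\{-\sqrt b,\min\{t,\sqrt b\}\}$ of \cite{efron} satisfies \eqref{e:psi}. Its benefit, however, is spread over the width of the Gaussian noise. To reach the optimal gain we undo this smoothing at all the frequencies that the budget allows. Put
\[
\ell=\tfrac12\log(1/b),\qquad\Omega=(\ell-\sqrt\ell)^{1/2},\qquad\alpha=2e^{-\sqrt\ell},
\]
and
\begin{equation}\label{e:fejer}
\psi_b(t)=\frac{2\sqrt b}{\pi}\left[(1-\alpha)\int_0^\Omega\Big(1-\frac\omega\Omega\Big)e^{\omega^2/2}\,\frac{\sin\omega t}{\omega}\,d\omega+\alpha\arctan t\right].
\end{equation}

\begin{proposition}\label{p:psi}
For $0<b\le1/10$ the function \eqref{e:fejer} satisfies \eqref{e:psi}, and
\begin{equation}\label{e:k}
k_b(u)\ \ge\ \frac4\pi(1-\alpha)\sqrt b\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\cos(\omega u)\,d\omega
\ =\ \frac4\pi(1-\alpha)\sqrt b\ \frac{1-\cos\Omega u}{\Omega u^2}.
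\end{equation}
\end{proposition}

In the rest of the paper $\hat y_*$ uses the family \eqref{e:fejer}.

\section{The largest gain of a safe predictor}\label{s:opt}

Safety required nothing of $P$. To evaluate the gain we make the following assumption, which holds for every nondegenerate centred Gaussian distribution.

\medskip\noindent\textbf{Assumption (A).} The matrix $\Gamma=\E[x_{T,1}x_{T,1}^\top]$ is invertible. For a constant $\kappa$, the whitened input $z=\Gamma^{-1/2}x_{T,1}$ satisfies, for all unit vectors $u$ and all $t>0$,
\[
\P(|u^\top z|>t)\le2e^{-t^2/\kappa^2},\qquad\P(|u^\top z|\le t)\le\kappa t .
\]

With $e=\Gamma^{-1/2}x/\norm{\Gamma^{-1/2}x}$, define
\[
d_x=\E\big[(e^\top z)^2\norm z^2\big]-1,\qquad\gamma=d_x/N_T .
\]
For centred Gaussian inputs $d_x=D+1$, and under (A) $d_x$ is of order $D$ for large $D$.

For $\tau\ge0$, fix $\beta_S$ and average the relative gain over an isotropic shift:
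\[
\GG_\tau(\hat y)=\frac{\E_{\beta_T}[\Delta\RR(x)]}{\EE(\hat y_T)},\qquad
\beta_T\sim\NN\Big(\beta_S,\ \tau^2\,\frac{\sigma_T^2}{N_T}\,\Gamma^{-1}\Big).
\]
Thus $\GG_0$ is the relative gain when the tasks coincide. In general $\tau$ is the distance between the tasks in units of the least-squares error. For $\Gamma=I_D$, the ratio $\norm{\beta_T-\beta_S}/\sigma_T$ that \cite{obst} must bound in advance is about $\tau\sqrt{D/N_T}$. The averaging is only used to score a predictor, and safety is still required at every $\beta_T$. We can now state our main result.

\begin{theorem}\label{t:opt}
Fix $\kappa$ and $\tau\ge0$. Consider any sequence of problems and inputs $x$ in which $P_S=P_T$ satisfies (A), $D\to\infty$ and $N_T/D\to\infty$. Put
\[
g_0(\gamma)=\frac1\pi\sqrt{2\gamma\log\frac1\gamma},\qquad
g_\tau(\gamma)=\sqrt{\frac{8\gamma}{\pi\,\tau^2(1+\tau^2)}}\quad\text{for }\tau>0 .
\]
\begin{enumerate}
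\item[(i)] Every sequence of predictors that are safe at $x$ satisfies $\GG_\tau(\hat y)\le(1+o(1))\,g_\tau(\gamma)$. This holds for any $N_S$, and even if the predictors depend on $P$, $\beta_S$, $\sigma_S$, $\sigma_T$ and $\tau$.
\item[(ii)] If moreover $N_S/\big(N_T\log(N_T/D)\big)\to\infty$ and $\sigma_S/\sigma_T$ is bounded, then
\[
\GG_\tau(\hat y_*)=(1+o(1))\,g_\tau(\gamma).
\]
\end{enumerate}
\end{theorem}

The predictor $\hat y_*$ does not depend on $\tau$. In this regime, therefore, knowing the task distance would not improve a safe predictor to first order. Neither would knowing the input distribution or the noise level.

\section{Interpretation in terms of sample sizes}\label{s:int}

The number $\gamma$ measures what least squares loses to the randomness of the design. Lemma~\ref{l:mom} shows that, in the regime of Theorem~\ref{t:opt},
\[
\EE(\hat y_T)=\frac{\sigma_T^2\,x^\top\Gamma^{-1}x}{N_T}\,\big(1+\gamma+o(\gamma)\big).
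\]
The first factor is the Cram\'er--Rao bound. An unbiased predictor, like the one of \cite{spiess}, can therefore gain at most $(1+o(1))\gamma$. For centred Gaussian inputs this is the value of about $D$ additional target samples. By Theorem~\ref{t:opt}, a large source with $\beta_S=\beta_T$ is in fact worth
\[
\frac{1+o(1)}\pi\sqrt{2\,D\,N_T\log(N_T/D)}
\]
additional target samples to a safe predictor, and no more.

Since the theorem holds along every sequence, its bounds hold up to any prescribed relative error once $D\ge C$, $N_T\ge CD$ and $N_S\ge CN_T\log(N_T/D)$. Here $C$ depends on that error, on $\kappa$, on $\tau$ and on the bound for $\sigma_S/\sigma_T$. In particular, if $D/N_T$ is a small constant and the source is large, $\hat y_*$ removes a fixed fraction of the excess risk however large the problem is. Conversely, if $D\to\infty$ and $D/N_T\to0$, any procedure that keeps a fixed relative gain at $\beta_T=\beta_S$ has negative transfer at $x$ for some $\beta_T$. This applies to fine-tuning with any stopping rule and any preliminary test.

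\section{Conclusion and future work}\label{s:con}

With Gaussian noise, a common input distribution and $N_T>2D$, negative transfer can be excluded at every input without a prior bound on the task distance. Under the conditions of Theorem~\ref{t:opt}, the gain that remains available is known to first order, and one explicit predictor attains it.

The guarantee is an expectation over the training inputs, and Proposition~\ref{p:none} shows that it cannot be made conditional on them. The predictor is not linear in $x$. The logarithm in $g_0$ grows slowly, so the asymptotic formula should not be used as a numerical approximation at moderate sample sizes. We have not run experiments. We also leave open the exact optimal gain for a fixed ratio $D/N_T$, and exact safety under non-Gaussian noise.

\appendix
\section*{Appendices}

\section{Details of the proofs}

\subsection{Proof of Proposition~\ref{p:none}}

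\begin{proof}
(i) Restrict to the line $\beta_T=t\Sigma_T^{-1}x$, $t\in\R$. There $\hat y_T$ is sufficient, and it is Gaussian with mean $x^\top\beta_T$ and known variance. Null sets do not depend on $\beta_T$. Suppose a safe $\hat y$ differs from $\hat y_T$ with positive probability. By strict convexity, $(\hat y+\hat y_T)/2$ has strictly smaller risk than $\hat y_T$ for every $t$, and so does its conditional expectation given $\hat y_T$. This contradicts the admissibility of a one-dimensional normal observation for its mean \cite{blyth}. The argument also applies to randomized predictors.

(ii) Fix a design with invertible $\Sigma_T$, and let $P_T$ put weights $p_1,\dots,p_r$ on its distinct rows. Then
\[
\Delta\RR(x)=\sum_a p^a\,G_a(\beta_T),\qquad p^a=\prod_ip_i^{a_i}.
\]
Here $a$ runs over the vectors of row multiplicities, of sum $N_T$, that give an invertible Gram matrix, and $G_a<+\infty$ is the sum of the conditional gains of the designs with these multiplicities. Such designs differ by a permutation of the rows, and a uniformly random permutation turns $\hat y$ into a randomized predictor for any one of them. By (i), either $\hat y=\hat y_T$ almost surely on all of them, in which case $G_a\equiv0$, or $G_a(\beta_T)<0$ for some $\beta_T$.

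Suppose some $a$ is of the second kind. Choose one with largest $\norm a$, together with such a $\beta_T$, and take $p_i\propto t^{a_i}$. For any other $a'$ of the second kind, $p^{a'}/p^a=t^{a^\top a'-\norm a^2}\to0$ as $t\to\infty$. Hence $\Delta\RR(x)<0$ for large $t$, which contradicts safety.
\end{proof}

\subsection{Proof of Theorem~\ref{t:safe}}

\begin{proof}
Write $\sigma=\sigma_T$. Let $\mathcal A$ be the event that all $\Sigma_j$ are invertible and $c>0$. Outside $\mathcal A$ no correction is made. On $\mathcal A$, let $\E'$ denote expectation given $\tilde\beta_S$ and the inputs of the $L$ batches, and put $\mu=M^{1/2}(\beta_T-\tilde\beta_S)$.

\emph{Averaging over the batches.} Under $\E'$ the variables $\hat\beta_T\sim\NN(\beta_T,\sigma^2\Sigma_1^{-1})$, $\xi\sim\NN(0,\sigma^2I_D)$ and $\RSS\sim\sigma^2\chi^2_m$ are independent. Hence $Z\sim\NN(\mu,\sigma^2I_D)$ is independent of $\RSS$, and $\operatorname{Cov}(Z,\hat y_T)=\sigma^2v_1$. It follows that
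\[
\E'[\hat y_T-x^\top\beta_T\mid Z,\RSS]=v_1^\top(Z-\mu).
\]
Write \eqref{e:pred} as $\hat y_*=\hat y_T-(v_1-\bar v)^\top F-f$, where $F=c\hat\sigma^2\Pi Z/(Z^\top KZ)$ and $f$ is the second correction. Since $c>0$, the rank of $K$ is at least three, so $\E'[1/(Z^\top KZ)]<\infty$. Also $\big((v_j-\bar v)^\top F\big)^2\le LF^\top VF=L\Lambda$. The conditional risks are therefore finite, and their difference is $\Delta_1$, where
\[
\Delta_j=\E'\Big[2v_j^\top(Z-\mu)\big((v_j-\bar v)^\top F+f\big)-\big((v_j-\bar v)^\top F+f\big)^2\Big].
\]

The $L$ batches of inputs are i.i.d.\ and independent of $\tilde\beta_S$. Exchanging batches $1$ and $j$ replaces $v_1$ by $v_j$. It leaves unchanged $\mathcal A$, $\mu$, $\bar v$, $V$, the conditional law of $(Z,\RSS)$, and $F$ and $f$ as functions of $(Z,\RSS)$. We may thus replace each conditional risk, which is nonnegative, by its average over $j$ before integrating over $\mathcal A$. So it suffices to show that $\bar\Delta=L^{-1}\sum_j\Delta_j$ is nonnegative. The cross terms vanish because $\sum_j(v_j-\bar v)=0$, and
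\begin{equation}\label{e:split}
\bar\Delta=\E'\big[2(Z-\mu)^\top VF-F^\top VF\big]+\E'\big[2\bar v^\top(Z-\mu)f-f^2\big].
\end{equation}

\emph{The first correction.} For fixed $\RSS$, the field $VF$ is $O((Z^\top KZ)^{-1/2})$ and its derivatives are $O((Z^\top KZ)^{-1})$. Its singular set has codimension at least three, so Stein's identity applies. Using $\tr(V\Pi)=\tr K$ and $KV\Pi=K^2$, we get
\[
\operatorname{div}(VF)=c\hat\sigma^2\left(\frac{\tr K}{Z^\top KZ}-\frac{2Z^\top K^2Z}{(Z^\top KZ)^2}\right)\ge\frac{c^2\hat\sigma^2}{Z^\top KZ}.
\]
Moreover $F^\top VF=\Lambda$ and $\sigma^2\E'\hat\sigma^2=\E'\hat\sigma^4=\sigma^4m/(m+2)$. The first term of \eqref{e:split} is therefore at least $2\E'\Lambda-\E'\Lambda=\E'\Lambda$.

\emph{The second correction.} The variable $T=n^\top Z$ is independent of $(\Pi Z,\RSS)$, which determines $s$, $\Lambda$ and $\hat b$. Condition on $(\Pi Z,\RSS)$. If $\hat b<N^{-2}$, the second term of \eqref{e:split} contributes zero. Otherwise, by Stein's identity in $T$, it contributes
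\[
h=\norm{\bar v}^2\,\E_T\big[2\sigma^2\psi_{\hat b}'(T/s)-s^2\psi_{\hat b}(T/s)^2\big].
\]
If $s\le\sigma$, then $T/s$ has the law of $U+\eta$, where
\[
U=\big(n^\top\mu+\sqrt{\sigma^2-s^2}\,\eta'\big)/s
\]
and $\eta,\eta'$ are standard normal variables independent of each other and of the data. By \eqref{e:psi}, $\E_T\psi'_{\hat b}(T/s)\ge0$, so replacing $\sigma^2$ by $s^2$ in the formula for $h$ can only lower it. Therefore
\[
h\ge s^2\norm{\bar v}^2\big(\E_{\eta'}k_{\hat b}(U)-\hat b\big)\ge s^2\norm{\bar v}^2\,\E_{\eta'}k_{\hat b}(U)-(1-2/N)\Lambda .
\]
If $s>\sigma$, the bounds $|\psi_b|,|\psi_b'|\le1$ and $\hat b\ge N^{-2}$ give $h\ge-3s^2\norm{\bar v}^2\ge-3N^2\Lambda$. Now $\Lambda$ is $\RSS^2$ times a function of $Z$, and weighting the $\chi^2_m$ density by the square of its argument gives the $\chi^2_{m+4}$ density. Hence
\[
\E'[\Lambda\one(s>\sigma)]=\P(\chi^2_{m+4}>q)\,\E'\Lambda=\E'\Lambda/(3N^3).
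\]
Adding the contributions yields
\begin{equation}\label{e:gain}
\bar\Delta\ \ge\ \frac{\E'\Lambda}{N}+\E'\Big[s^2\norm{\bar v}^2\,k_{\hat b}(U)\,\one\big(s\le\sigma,\ \hat b\ge N^{-2}\big)\Big]\ >\ 0 .
\end{equation}
This proves the inequality. When $\EE(\hat y_T)<\infty$, we also have $\Delta\RR(x)=\E[\one_{\mathcal A}\bar\Delta]$.

\emph{Strictness.} It remains to see that $\P(\mathcal A)>0$ under the additional conditions, which give $L\ge4$. By homogeneity take $\norm x=1$. Let $u_1,\dots,u_4$ be the vertices of a regular tetrahedron centred at the origin in $x^\perp$, and let $u_j=0$ for $j>4$. Consider $\Sigma_j^{-1}=I_D+t(u_jx^\top+xu_j^\top)$. As $t\to0$ we have $M\to I_D$, and $K/t^2$ tends to a positive multiple of a projector of rank three. Thus $c>0$ for a small $t$, and by continuity on an open set of positive definite matrices $(\Sigma_1,\dots,\Sigma_L)$. This set has positive probability because $P$ has a positive density.
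\end{proof}

\subsection{Proof of Proposition~\ref{p:psi}}

\begin{proof}
Since $b\le1/10$, we have $\ell>1$, $\Omega>0$ and $\alpha<2/e$. Note that $\sqrt b\,e^{\Omega^2}=\alpha/2$. Write $\psi_b=\sqrt b\,[(1-\alpha)\Psi_0+\alpha\Psi_1]$, where $\Psi_1=\frac2\pi\arctan$ and
\[
\Psi_0(t)=\frac2\pi\int_0^\Omega w(\omega)\frac{\sin\omega t}\omega\,d\omega,\qquad w(\omega)=\Big(1-\frac\omega\Omega\Big)e^{\omega^2/2}.
\]
From $\omega^2\le\Omega^2-\Omega(\Omega-\omega)$ on $[0,\Omega]$ we get $\int_0^\Omega w\le e^{\Omega^2/2}\min\{\Omega/2,2/\Omega\}\le e^{\Omega^2/2}$. Differentiating the two factors of $w$ gives $\int_0^\Omega|w'|\le2e^{\Omega^2/2}$. Bound $\Psi_0'$ directly, and integrate by parts using $w(\Omega)=0$ and $|\int_0^y\frac{\sin r}{r}dr|\le2$. This gives
\[
|\Psi_0'(t)|\le\tfrac2\pi e^{\Omega^2/2},\qquad|t\,\Psi_0'(t)|\le\tfrac4\pi e^{\Omega^2/2},\qquad|\Psi_0(t)|\le\tfrac8\pi e^{\Omega^2/2}.
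\]
The function $\Psi_1$ obeys the same three bounds. Consequently $\psi_b^2\le32\alpha\sqrt b/\pi^2\le1$ and
\begin{equation}\label{e:der}
\psi_b'(t)^2\le\frac{20\,b\,e^{\Omega^2}}{\pi^2(1+t^2)}=\frac{10\,\alpha\sqrt b}{\pi^2(1+t^2)}\le2\alpha\sqrt b\,\Psi_1'(t)\le1 .
\end{equation}
Since $\E\cos\omega(u+\eta)=e^{-\omega^2/2}\cos\omega u$,
\[
\E\Psi_0'(u+\eta)=\frac2\pi\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\cos(\omega u)\,d\omega=\frac2\pi\,\frac{1-\cos\Omega u}{\Omega u^2}.
\]
This Fej\'er kernel is nonnegative and has integral $2$. So $\E\psi_b'(u+\eta)\ge0$, and the odd function $u\mapsto\E\Psi_0(u+\eta)$ takes its values in $[-1,1]$. Hence $|\E\psi_b(u+\eta)|\le\sqrt b$. The Gaussian Poincar\'e inequality and \eqref{e:der} now give
\[
\E\psi_b(u+\eta)^2\le b+\E\psi_b'(u+\eta)^2\le b+2\alpha\sqrt b\,\E\Psi_1'(u+\eta).
\]
Therefore $k_b(u)\ge2(1-\alpha)\sqrt b\,\E\Psi_0'(u+\eta)$, which is \eqref{e:k}.
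\end{proof}

\subsection{Two lemmas for Theorem~\ref{t:opt}}

From now on we take $\Gamma=I_D$, $\norm x=1$ and $\sigma_T=1$. For part (i) this is a reparametrization. For part (ii), an invertible linear change of the inputs multiplies the $v_j$ and $\mu$ by a common orthogonal matrix, which leaves $\bar\Delta$ unchanged, and the predictor is homogeneous in $x$ and in the responses. Implicit constants depend only on $\kappa$, $\tau$ and, in part (ii), the bound on $\sigma_S/\sigma_T$. Put
\[
B_j=\Sigma_j/N,\qquad\zeta_j=\gamma^{-1/2}(I_D-B_j)x,\qquad B=B_1,\qquad\zeta=\zeta_1 .
\]

\begin{lemma}\label{l:mom}
Under (A), as $D\to\infty$ and $N/D\to\infty$:
\begin{enumerate}
\item[(a)] $d_x\asymp D$, $\E\norm\zeta^2=1$, $\norm{\E\zeta\zeta^\top}=O(1/D)$ and $\E\norm\zeta^4=O(1)$;
\item[(b)] $\max_{j\le L}\norm{B_j-I_D}\to0$ in probability, and $\E\norm{B^{-1}-I_D}^2\to0$;
\item[(c)] $N\EE(\hat y_T)=1+\gamma+o(\gamma)$.
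\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $\sqrt{Nd_x}\,\zeta$ is a sum of $N$ independent copies of $r=(I_D-zz^\top)x$, with $\E r=0$ and $\E\norm r^2=d_x$. Sub-Gaussianity gives $\norm{\E rr^\top}=O(1)$ and $\E\norm r^4=O(D^2)$, so $d_x=O(D)$. By the small-ball condition, $|x^\top z|$ and any given $|z_i|$ both exceed $1/(4\kappa)$ with probability at least $1/2$. Hence $d_x\ge D(4\kappa)^{-4}/2-1$. Finally, expanding the fourth moment gives $\E\norm\zeta^4\le3+\E\norm r^4/(Nd_x^2)$.

(b) We use two published bounds, in which $C$ depends only on $\kappa$. For $N\ge D$, we have $\norm{B-I_D}\le C\sqrt{D/N}$ with probability at least $1-2e^{-D}$ \cite[Theorem~4.6.1]{vershynin}. For $N\ge6D$ and $0<t<1$, we have $\P(\lambda_{\min}(B)\le t)\le(Ct)^{N/6}$ \cite[Theorem~4]{mourtada}. The first claim follows from the first bound and $L\le D$. The second bound shows that $B$ is almost surely invertible and that $\E\norm{B^{-1}}^4=O(1)$, which gives the second claim by uniform integrability.

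(c) From $B^{-1}=I_D+(I_D-B)+(I_D-B)B^{-1}(I_D-B)$ we get
\[
N\EE(\hat y_T)=\E[x^\top B^{-1}x]=1+\gamma\,\E[\zeta^\top B^{-1}\zeta].
\]
The last expectation tends to $1$ by (a), (b) and the Cauchy--Schwarz inequality.
\end{proof}

Let $\phi_t$ be the $\NN(0,t)$ density, let $I(p)=\int p'^2/p$, and let $|\nu|$ denote the mass of a finite measure $\nu$ on $\R$. The next lemma builds a prior with a heavy atom at zero that is hard to see through Gaussian noise. Lattice priors with exponential weights were proposed in this context by Mallows~\cite{mallows}. We keep the lattice only near the origin, which is what gives the sharp constant.

\begin{lemma}\label{l:prior}
Fix $t\in(0,1)$. As $a\to0$, there are finite measures $\nu$ with exponential tails such that
\[
|\nu|=\frac{2+o(1)}a,\qquad I(\nu*\phi_t)\le(2+o(1))\,a,\qquad\nu(\{0\})=\frac{(2\pi+o(1))\,t^{3/2}}{\sqrt{\log(1/a)}} .
\]
\end{lemma}

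\begin{proof}
Put $w^2=t^2/(1-t)$, $\omega^2=t^{-3}\log(1/a)$ and $h=2\pi/\omega$. Let
\[
\chi(\theta)=\exp\Big(-\frac{a^2w^2}2-\frac{\theta^2}{2w^2}\Big)\le e^{-a|\theta|},\qquad
\nu=\big(e^{-a|\theta|}-\chi(\theta)\big)\,d\theta+h\sum_{j\in\mathbb Z}\chi(jh)\,\delta_{jh}.
\]
The atom at zero is $h\chi(0)$, as claimed. Write $\nu*\phi_t=p_0+p_1$ with $p_0=e^{-a|\cdot|}*\phi_t$. Then $\int p_0=2/a$ and $|p_0'|\le ap_0$, so $I(p_0)\le2a$. Jensen's inequality gives $p_0(y)\ge e^{-a(1+|y|)}$. By Poisson summation and a Gaussian integral,
\[
p_1(y)=\sum_{j\ne0}\int\chi(\theta)\phi_t(y-\theta)e^{ij\omega\theta}d\theta
=2\chi(0)\sqrt t\;e^{-(1-t)y^2/(2t)}\sum_{j\ge1}e^{-t^2j^2\omega^2/2}\cos(tj\omega y).
\]
Since $\omega e^{-t^2\omega^2/2}=\omega a^{1/(2t)}=o(\sqrt a)$, we have, uniformly in $y$,
\[
|p_1(y)|+|p_1'(y)|\le o(\sqrt a)\,(1+|y|)\,e^{-(1-t)y^2/(2t)}.
\]
Hence $p_1/p_0\to0$ uniformly and $\int p_1'^2/p_0=o(a)$. The first fact gives the mass. The two together, with the triangle inequality in $L^2(dy/p_0)$, give the bound on $I$.
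\end{proof}

\subsection{Proof of Theorem~\ref{t:opt}(i)}

\begin{proof}
Since $\beta_S$ is fixed, the source sample acts as an external randomization. Let $\Pi_x=I_D-xx^\top$ and write
\[
\beta_T=\beta_S+N^{-1/2}(\theta x+\vartheta),\qquad\vartheta\sim\NN(0,\tau^2\Pi_x).
\]
Put $G(\theta)=N\,\E_\vartheta[\Delta\RR(x)]$. Safety gives $G\ge0$ on $\R$. By Lemma~\ref{l:mom}(c), it suffices to bound the mean of $G(\theta)$ for $\theta\sim\NN(0,\tau^2)$. Set $a^2=\gamma/(1+\tau^2)$.

\emph{Reduction to one dimension.} Given $X_T$, and after integrating out $\vartheta$, the sufficient statistic $\sqrt N(\hat\beta_T-\beta_S)$ has law $\NN(\theta x,B^{-1}+\tau^2\Pi_x)$. The experiment therefore reduces to one observation from $\NN(\theta,1/J)$, where by Woodbury's formula
\[
J=x^\top(B^{-1}+\tau^2\Pi_x)^{-1}x=x^\top Bx-\gamma\tau^2\,(\Pi_x\zeta)^\top(I_D+\tau^2\Pi_xB\Pi_x)^{-1}\Pi_x\zeta .
\]
By Lemma~\ref{l:mom}(a), $\E\norm{\Pi_x\zeta}^2\to1$ and $\norm\zeta^2$ is uniformly integrable. With Lemma~\ref{l:mom}(b) this gives $\E J=1-\gamma\tau^2/(1+\tau^2)+o(\gamma)$. Since $1/J\ge2-J$, Lemma~\ref{l:mom}(c) yields
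\[
N\EE(\hat y_T)-\E[1/J]\le(1+o(1))\,a^2 .
\]
The Cauchy--Schwarz inequality gives $1/J\le x^\top B^{-1}x$, so $\E[J^{-2}]\le1+o(1)$.

By Brown's identity \cite{brown71}, the smallest $\nu$-integrated quadratic risk for estimating $\theta$ from $\NN(\theta,u)$ is $u|\nu|-u^2I(\nu*\phi_u)$. Applying this, given $X_T$, to the estimator $\sqrt N(\hat y-x^\top\beta_S)$, we obtain
\begin{equation}\label{e:bayes}
\int G\,d\nu\le(1+o(1))\,a^2|\nu|+\E\big[J^{-2}I(\nu*\phi_{1/J})\big].
\end{equation}

\emph{The case $\tau>0$.} Take $\nu=e^{-a|\theta|}d\theta$. Then $|\nu|=2/a$ and $I(\nu*\phi_u)\le2a$ for every $u$, so \eqref{e:bayes} gives $\int G\,d\nu\le(4+o(1))a$. Since $G\ge0$ and $e^{-a|\theta|}\ge e^{-a^2\tau^2/2}\sqrt{2\pi}\,\tau\,\phi_{\tau^2}(\theta)$,
\[
\int G\,\phi_{\tau^2}\le\frac{(4+o(1))\,a}{\sqrt{2\pi}\,\tau}=(1+o(1))\,g_\tau(\gamma).
\]

\emph{The case $\tau=0$.} Fix $t\in(0,1)$ and take $\nu$ from Lemma~\ref{l:prior}. Convolution does not increase Fisher information. Thus $I(\nu*\phi_{1/J})\le(2+o(1))a$ on $\{J\le1/t\}$, while on the complement $J^{-2}I(\nu*\phi_{1/J})\le|\nu|/J\le|\nu|$. Here $J=x^\top Bx$, so Chebyshev's inequality gives $\P(J>1/t)=O(1/N)$ for fixed $t$. This is $o(a^2)$ because $Na^2=d_x\to\infty$. So \eqref{e:bayes} again gives $\int G\,d\nu\le(4+o(1))a$. Since $G\ge0$,
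\[
G(0)\le\frac{(4+o(1))\,a}{\nu(\{0\})}=(1+o(1))\,t^{-3/2}\,\frac2\pi\,a\sqrt{\log(1/a)}=(1+o(1))\,t^{-3/2}g_0(\gamma).
\]
Letting $t\uparrow1$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:opt}(ii)}

\begin{proof}
By Theorem~\ref{t:safe} and part (i), only a lower bound is needed. We evaluate \eqref{e:gain}, with $\beta_T$ drawn as in the definition of $\GG_\tau$. All limits of random quantities are in probability. Note that $L\to\infty$.

\emph{The designs.} Let $H=L^{-1}\sum_j\zeta_j\zeta_j^\top$ and $\bar\zeta=L^{-1}\sum_j\zeta_j$. The $\zeta_j$ are i.i.d., so Lemma~\ref{l:mom}(a) gives $\tr H\to1$ and
\[
\E\tr H^2\le L^{-1}\E\norm\zeta^4+\tr\big((\E\zeta\zeta^\top)^2\big)=O(1/L+1/D).
\]
Hence $\norm H\to0$, and $\norm{\bar\zeta}^2\le\norm H\to0$. By Lemma~\ref{l:mom}(b), $Q=(M/N)^{1/2}$ satisfies $\norm{Q-I_D}\to0$. From the identity $\sqrt N\,v_j=Q(x+\sqrt\gamma\,B_j^{-1}\zeta_j)$ we deduce
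\[
N\norm{\bar v}^2\to1,\qquad\frac1L\sum_j\big\Vert\sqrt{N/\gamma}\,(v_j-\bar v)-\zeta_j\big\Vert^2\to0 .
\]
It follows that $(N/\gamma)\tr V\to1$ and $(N/\gamma)\norm V\to0$. Since $\tr V-\norm V\le\tr K\le\tr V$ and $\norm K\le\norm V$, we get $\P(\mathcal A)\to1$ and
\begin{equation}\label{e:K}
(N/\gamma)\tr K\to1,\qquad(N/\gamma)\norm K\to0,\qquad(N/\gamma)\,c\to1 .
\end{equation}

\emph{The budget.} At least $N_S/2$ samples enter $\tilde\beta_S$. Let $\Sigma'$ be their Gram matrix, to which the concentration bound in Lemma~\ref{l:mom}(b) also applies. Given all inputs, $\mu$ is centred Gaussian with covariance
\[
C_\mu=\tau^2Q^2+\sigma_S^2M^{1/2}\Sigma'^{-1}M^{1/2}.
\]
The second term has norm $O_{\P}(N/N_S)=o_{\P}(1/\log(1/\gamma))$, so $\norm{C_\mu-\tau^2I_D}\to0$. Given all inputs, $Z\sim\NN(0,I_D+C_\mu)$. Thus $Z^\top KZ$ has conditional mean $(1+\tau^2+o_\P(1))\tr K$ and conditional variance $O_\P(\norm K\tr K)$. By \eqref{e:K}, $Z^\top KZ/\tr K\to1+\tau^2$.

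Standard chi-square tail bounds give $q=m+O(\sqrt{N\log N})$. Hence $\hat\sigma\to1$ and $s^2=1+O_\P(\sqrt{\log N/N})$, and also $\P(s\le1)\ge\P(\chi^2_{m+4}\le q)\to1$. Altogether,
\[
Ns^2\norm{\bar v}^2\to1,\qquad\hat b=(1+o_\P(1))\,\frac{\gamma}{1+\tau^2}.
\]
As $N\gamma\to\infty$, the indicator in \eqref{e:gain} equals one with probability tending to one. The parameters $\hat\alpha,\hat\Omega$ attached to $\hat b$ satisfy $\hat\alpha\to0$ and $\hat\Omega^2=(\frac12+o_\P(1))\log(1/\gamma)$.

\emph{The case $\tau=0$.} Given the inputs and $\RSS$, the second moment of $U$ is at most $(\norm{C_\mu}+1-s^2)/s^2=o_\P(1/\log(1/\gamma))$. Thus $\hat\Omega U\to0$, and \eqref{e:k} gives
\[
k_{\hat b}(U)\ge(1+o_\P(1))\,\frac2\pi\sqrt{\hat b}\;\hat\Omega=(1+o_\P(1))\,g_0(\gamma).
\]

\emph{The case $\tau>0$.} Let $\mathcal H$ be generated by all inputs, $\Pi Z$ and $\RSS$. It determines $s$, $\bar v$ and $\hat b$. Given the inputs, $(n^\top\mu,\Pi Z)$ is centred Gaussian and independent of $\RSS$. The variance of $n^\top\mu$ tends to $\tau^2$. Its covariance with $\Pi Z$ is $\Pi(C_\mu-\tau^2I_D)n$, whose norm tends to zero, and the covariance of $\Pi Z$ is at least $\Pi$. So, given $\mathcal H$, $U$ is Gaussian with mean $u_0\to0$ and variance $t_0^2\to\tau^2$. By \eqref{e:k} and dominated convergence,
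\begin{align*}
\E[k_{\hat b}(U)\mid\mathcal H]
&\ge\frac4\pi(1-\hat\alpha)\sqrt{\hat b}\int_0^{\hat\Omega}\Big(1-\frac\omega{\hat\Omega}\Big)e^{-t_0^2\omega^2/2}\cos(\omega u_0)\,d\omega\\
&=(1+o_\P(1))\,\frac4\pi\sqrt{\frac\gamma{1+\tau^2}}\;\frac{\sqrt{\pi/2}}{\tau}=(1+o_\P(1))\,g_\tau(\gamma).
\end{align*}

In both cases the integrand in \eqref{e:gain} is nonnegative. Fatou's lemma for convergence in probability gives $N\,\E_{\beta_T}[\Delta\RR(x)]\ge(1-o(1))g_\tau(\gamma)$. Dividing by $N\EE(\hat y_T)\to1$ completes the proof.
\end{proof}

\end{document}
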